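# A Sharp Threshold for Training under Jacobian Uncertainty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Momentum reduces the time needed to fit a linear model from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. In a neural network the Jacobian moves during training. How much movement can acceleration survive, and does the answer depend on the optimizer?

Bao, Simpson-Porco & Grosse made this question precise by confining the Jacobian to a set of two-sided multiplicative perturbations,

$$\mathcal J=\{(I+M)J(I+N)^\top:\ \|M\|\le\delta_M,\ \|N\|\le\delta_N\}.\tag{1}$$

Their semidefinite programs indicate that Nesterov's accelerated gradient (NAG) tolerates larger perturbations than heavy-ball momentum (HB). These certificates are numerical, treat one optimizer at a time, and concern a surrogate recursion.

In this work we study the actual training of every nonlinear model whose Jacobian stays in $\mathcal J$, and we allow every first-order algorithm. The outcome is governed by one number,

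$$\Gamma=\sqrt\kappa\;\frac{\delta_M}{\sqrt{1-\delta_M^2}}\;\frac{\delta_N}{\sqrt{1-\delta_N^2}}.\tag{2}$$

1. **There is an exact threshold at $\Gamma=1$.** Below it, training takes a number of queries that is independent of the dimension. Above it, no such bound holds for any algorithm, even a randomized one that only has to reduce the loss by one percent.
2. **Full acceleration persists up to the threshold.** If $\delta_M=\delta_N$ and $\Gamma\le q<1$, then $O_q(\sqrt\kappa\log(2/\varepsilon))$ queries suffice. For large $\kappa$, a method with one momentum buffer achieves this, also with sufficiently large minibatches.
3. **NAG is optimally robust up to a constant factor, and HB is not.** When $\delta_M=\delta_N$ and $\Gamma$ is a small constant, NAG needs order $\sqrt\kappa$ steps, while every tuning of HB needs order $\kappa$.

The scope of these results is as follows. The hard models are infinitely differentiable, but their Jacobians vary quickly, which (1) permits. The algorithms observe the loss and its gradient, and do not observe the residual vector. We leave open the case $\Gamma=1$, and the optimal rate below the threshold when $\delta_M\ne\delta_N$.

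## 2 Background

Section 2.1 defines the models and their complexity. Section 2.2 compares them with the surrogate of Bao et al., and Section 2.3 introduces the optimizers. Notation is collected in Appendix A.

### 2.1 Problem setup

Let $F:\mathbb R^d\to\mathbb R^n$, with $n\le d$, map the parameters to the training residuals. The loss is $\mathcal L(\theta)=\frac12|F(\theta)|^2$, and we write $y_k=F(\theta_k)$. The nominal Jacobian $J\in\mathbb R^{n\times d}$ has all $n$ singular values in $[\sigma,1]$, where $\sigma=\kappa^{-1/2}$.

**Assumption 1 (Admissible model).** *$F$ is continuously differentiable, and $DF(\theta)\in\mathcal J$ for every $\theta$, where $0\le\delta_M,\delta_N<1$.*

Every admissible model satisfies the Polyak–Łojasiewicz inequality $|\nabla\mathcal L|^2\ge2(1-\delta_M)^2(1-\delta_N)^2\sigma^2\mathcal L$. Gradient flow therefore converges exponentially on both sides of our threshold.

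**Complexity.** A query at $\theta$ returns $\mathcal L(\theta)$ and $\nabla\mathcal L(\theta)$. An algorithm may be randomized, and it knows $\kappa,\delta_M,\delta_N$. It succeeds when it queries a point with $\mathcal L\le\varepsilon\mathcal L(0)$. Let $\mathcal T(\varepsilon)$ be the least $T$ such that, in every dimension, some algorithm succeeds within $T$ queries with probability at least $1/2$ on every admissible model.

### 2.2 The surrogate recursion

Bao et al. model the gradient as $J_k^\top J_k\theta_k$ with $J_k\in\mathcal J$, and then discard terms of second order in $\delta_M,\delta_N$. Before this truncation, the matrices $J_k^\top J_k$ are uniformly positive definite. Gradient descent with a small step therefore contracts the surrogate for all $\delta_M,\delta_N<1$.

In a nonlinear model two different matrices appear. The gradient uses the Jacobian at the current point, whereas the change in the residual uses its average along the step. For $\delta_M=\delta_N=\delta$, convexity of the norm bounds shows that both have the form

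$$J+\Delta,\qquad \Delta=MJ+JN^\top+E,\qquad \|M\|,\|N\|\le\delta,\quad\|E\|\le\delta^2.\tag{3}$$

We keep the two matrices distinct, and we keep $E$.

### 2.3 Optimizers and gradient noise

The optimizers use $\hat g_k=\nabla\mathcal L(\theta_k)+\omega_k$. Conditionally on the past, the noise satisfies

$$\mathbb E\,\omega_k=0,\qquad\mathbb E|\omega_k|^2\le\nu^2|y_k|^2+\tau^2.$$

Bernoulli minibatches of mean size $\mathcal B$ give $\nu^2=(n/\mathcal B)\sup_{j,\theta}|\nabla F_j(\theta)|^2$, and $\tau$ allows for label noise. The noise may depend on the perturbed Jacobian, a case that Bao et al. left to future work.

We consider three linear time-invariant optimizers:

$$\begin{aligned}
&\textbf{HB:}&&\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta\hat g_k,\\
&\textbf{NAG:}&&v_{k+1}=\beta v_k-\eta\hat g_k,\qquad\theta_{k+1}=\theta_k+\beta v_{k+1}-\eta\hat g_k,\\
&\textbf{Damped momentum:}&&v_{k+1}=v_k-\eta\alpha(\lambda\sigma v_k+\hat g_k),\qquad\theta_{k+1}=\theta_k+\eta(\alpha v_k-\hat g_k).
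\end{aligned}$$

The last belongs to a known three-parameter family (Lessard et al., 2016; Jain et al., 2018; Ma & Yarats, 2019). Our contribution is its tuning and analysis.

## 3 The threshold for training under Jacobian uncertainty

Section 3.1 explains where $\Gamma$ comes from. Sections 3.2 and 3.3 treat the two sides of the threshold, and Section 3.4 combines them. The proofs are in Appendix C.

### 3.1 When the possible gradients agree on a direction

Suppose that the residual is a unit vector along the weakest singular direction, so that the nominal gradient has length $\sigma$. The perturbation $M$ can move a fraction $\delta_M$ of the residual into the strongest direction, where the gain is 1. The perturbation $N$ can then move a fraction $\delta_N$ of the result back. This round trip has size about $\delta_M\delta_N$, so it can cancel the nominal gradient when $\delta_M\delta_N\approx\sigma$. The next lemma shows that no cancellation happens earlier.

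**Lemma 1 (A common descent direction).** *Suppose $\Gamma<1$. Then $\vartheta=\arcsin\delta_N+\arctan\big(\sigma^{-1}\tan\arcsin\delta_M\big)$ is less than $\pi/2$. Put $\sigma_*=(1-\delta_M)(1-\delta_N)\sigma\cos\vartheta$. For every $y\in\mathbb R^n$ there is a unit vector $e$ such that $\langle A^\top y,e\rangle\ge\sigma_*|y|$ for all $A\in\mathcal J$.*

Random averaging of nearby gradients turns this into an algorithm.

**Theorem 1 (Dimension-free training).** *If $\Gamma<1$, then $\mathcal T(\varepsilon)\le C\sigma_*^{-6}\log(2/\varepsilon)$.*

### 3.2 Acceleration up to the threshold

The bound in Theorem 1 is far from accelerated. To improve it, we work with a corrected residual, in which the strongly curved directions have been solved out (Lemma 4). The correction is used only in the analysis.

**Theorem 2 (Acceleration below the threshold).** *For every $q\in(0,1)$ there are positive $\lambda,\alpha,\eta,\kappa_q,c_q,C_q$, depending only on $q$, with the following property. Let $\delta_M=\delta_N=\delta$, and suppose that $\kappa\ge\kappa_q$, $\delta^2\sqrt\kappa\le q$ and $\nu^2\sqrt\kappa\le c_q$. On every admissible model and from every initial state, damped momentum satisfies*

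$$\mathbb E\,\mathcal L(\theta_k)\le C_q\Big(1-\frac{c_q}{\sqrt\kappa}\Big)^k\big(\mathcal L(\theta_0)+|v_0|^2\big)+C_q\sqrt\kappa\,\tau^2\qquad\text{for all }k\ge0.\tag{4}$$

### 3.3 Impossibility above the threshold

When $\Gamma>1$, the round trip of Section 3.1 can hide the direction of the solution. We build models that hide it at every point the algorithm is likely to visit.

**Theorem 3 (Lower bounds).** *Suppose $\Gamma>1$.*

*(a) For every $T$ and every $\varepsilon<1$, there is a distribution over $C^\infty$ admissible models on which every randomized algorithm succeeds within $T$ queries with probability at most $1/5$. This holds even if the algorithm knows $J$ and each query returns all derivatives of $\mathcal L$.*

*(b) Let $J$ be any square nominal Jacobian with $\|J\|=1$, and let $m$ be the number of its singular values below $\min(1,\Gamma\sigma)$. For every deterministic first-order algorithm and every $T<m/2$, there is a $C^\infty$ admissible model on which each of the first $T$ queries has loss at least $\mathcal L(0)>0$.*

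For the singular values $i^{-1/2}$, $1\le i\le d$, used by Bao et al., part (b) applies with $m\ge(1-\Gamma^{-2})d-1$.

### 3.4 The combined result

**Theorem 4 (Sharp threshold).** *Let $0<\varepsilon<1$. Then $\mathcal T(\varepsilon)$ is finite if $\Gamma<1$ and infinite if $\Gamma>1$. If $\delta_M=\delta_N$ and $\Gamma\le q<1$, then*

$$\mathcal T(\varepsilon)\le C_q\sqrt\kappa\,\log(2/\varepsilon).$$

For equal perturbations, the threshold lies at

$$\delta_*=(1+\sqrt\kappa)^{-1/2}.$$

At $\kappa=1000$, the value in the simulations of Bao et al., this is about $0.175$. The order $\sqrt\kappa\log(1/\varepsilon)$ is already optimal for deterministic methods on linear models (Nemirovsky, 1992).

> **Insight 1:** perturbations of any fixed fraction of the size $\delta_*$ cost only a constant factor. Perturbations larger than $\delta_*$ rule out every dimension-free guarantee.

## 4 Consequences for HB and NAG

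Theorem 4 gives an absolute standard against which the robustness of an optimizer can be measured.

### 4.1 Nesterov's accelerated gradient

> **Insight 2:** NAG keeps its accelerated rate up to a constant fraction of the largest perturbation that any algorithm can tolerate.

**Theorem 5 (Robustness of NAG).** *There is an absolute constant $c>0$ such that, if $\delta_M=\delta_N=\delta$ and $(\delta^2+\nu^2)\sqrt\kappa\le c$, then NAG with $\eta=\frac12$ and $\beta=\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}$ satisfies (4) with absolute constants, on every admissible model and from every initial state.*

### 4.2 Heavy-ball momentum

> **Insight 3:** HB has a resonance that amplifies the round trip of Section 3.1. Damping this resonance costs HB its acceleration.

**Theorem 6 (Fragility of HB).** *Let $\delta_M,\delta_N>0$ and $J=\operatorname{diag}(1,1,\sigma)$. For every $\eta>0$ and $\beta\in[0,1)$, there are a $C^\infty$ admissible model and an initial pair $(\theta_{-1},\theta_0)$ for which full-batch HB satisfies*

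$$\limsup_{k\to\infty}|y_k|^{1/k}\ge1-\frac6{\delta_M\delta_N\,\kappa^{3/2}}.$$

Thus HB can keep the accelerated rate only if $\delta=O(\kappa^{-1/2})$. When $\delta$ is a small constant times $\kappa^{-1/4}$, HB needs order $\kappa$ steps per digit of accuracy, and NAG needs order $\sqrt\kappa$. As in a robust control certificate, both rates are worst cases over the initial state.

## 5 Related work on the comparison of HB and NAG

**Wide networks.** Wang et al. (2021) proved an accelerated rate for HB on wide ReLU networks, and Liu et al. (2022a) obtained the same order for NAG. These analyses keep the tangent kernel within a fraction of its smallest eigenvalue. Theorems 2 and 5 allow it to move by order $\kappa^{3/4}$ times that eigenvalue. Liu et al. (2022b) compare the two methods on overparameterized networks, and Liao & Kyrillidis (2023) analyze NAG on deep ReLU networks.

**Mechanisms.** Shi et al. (2022) identified the curvature-dependent damping of NAG. Our proof of Theorem 5 exploits it, through the slack in the classical potential function (Nesterov, 2004). Lessard et al. (2016) found a cycle of HB. Goujaud et al. (2023) used cycles on roots of unity to rule out acceleration of HB on smooth strongly convex functions. Theorem 6 borrows this form of cycle and uses it to stall a different coordinate, under a perturbation that can vanish as $\kappa$ grows.

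## 6 Other related work

**Relative gradient errors.** For strongly convex objectives with corrupted gradients, Gannot (2022) proved acceleration up to relative errors of order $\kappa^{-1/2}$. Vasin et al. (2026) and Tyurin et al. (2026) reached order $\kappa^{-1/4}$, the exponent that also appears here. A gap remains between those results and the lower bound of Vasin & Gasnikov (2026). Our problem has exact gradients and a nonconvex loss, and we do not close that gap.

**Nonconvex oracle complexity.** The Polyak–Łojasiewicz inequality and smoothness alone do not permit acceleration (Yue et al., 2023). The algorithm in Theorem 1 is the randomized version, due to Zhang et al. (2020), of the descent method of Goldstein (1977). Only its use through Lemma 1 is ours.

Theorem 3(a) combines a hard one-dimensional function with a hidden random direction, as Kornowski & Shamir (2022) did for near-stationary points. Theorem 3(b) uses local patches in the manner of Jordan et al. (2023). Those works construct general Lipschitz objectives. Here the objective must come from a model with Jacobian in $\mathcal J$, and the construction must work for every $\Gamma>1$.

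## References

X. Bao, J. W. Simpson-Porco, and R. Grosse. A robust control framework for stochastic neural network training. Manuscript.

O. Gannot. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 194, 2022.

A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 1977.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 23, 2022.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

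F. Liao and A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. arXiv:2306.08109, 2023.

X. Liu, Z. Pan, and W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. *Knowledge-Based Systems*, 251, 2022a.

X. Liu, W. Tao, W. Li, D. Zhan, J. Wang, and Z. Pan. Provable acceleration of Nesterov's accelerated gradient method over heavy ball method in training over-parameterized neural networks. arXiv:2208.03941, 2022b.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

B. Shi, S. Du, M. Jordan, and W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming*, 2022.

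A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

A. Vasin, A. Tyurin, and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. *ICML*, 2021.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Table of notations

| Symbol | Description |
|---|---|
| $F,\ \mathcal L,\ y_k$ | Residual map, loss, residual at step $k$ |
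| $J,\ J^+,\ \mathcal J$ | Nominal Jacobian, its pseudoinverse, uncertainty set |
| $\sigma=\kappa^{-1/2}$ | Lower bound on the singular values of $J$ |
| $\Gamma$ | Threshold parameter (2) |
| $\nu,\ \tau$ | Multiplicative and additive noise levels |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean norm, operator norm |
| $c,\ C$ | Positive constants that may change between lines, absolute unless stated otherwise |

Other symbols are local to the proof in which they are introduced.

## B Deferred derivations

### B.1 Prescribing gradients

For any $\varrho,\epsilon>0$ there is a smooth even function $\psi:\mathbb R\to[0,1]$, equal to 1 near 0 and supported in $(-\varrho,\varrho)$, with $|r\psi'(r)|\le\epsilon$. It suffices to take a slowly decreasing function of $\log|r|$. We call $\psi$ a *logarithmic cutoff*.

**Lemma 2 (Interpolation).** *Let $J$ be square, let $\theta_1,\dots,\theta_T$ be distinct, and let $y_k=J\theta_k-t$ for a fixed vector $t$. Suppose that vectors $m_k,g_k$ satisfy*

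$$|m_k|<\delta_M|y_k|,\qquad|g_k-h_k|<\delta_N|h_k|,\qquad\text{where }h_k=J^\top(y_k+m_k).$$

*Then some $C^\infty$ admissible model has $F(\theta_k)=y_k$ and $\nabla\mathcal L(\theta_k)=g_k$ for all $k$.*

*Proof.* Choose matrices of rank at most one with $M_k^\top y_k=m_k$, $N_kh_k=g_k-h_k$, $\|M_k\|<\delta_M$ and $\|N_k\|<\delta_N$. With a logarithmic cutoff $\psi$, put

$$\Psi(y)=y+\sum_k\psi(|y-y_k|)M_k(y-y_k),\qquad\Phi(\theta)=\theta+\sum_k\psi(|\theta-\theta_k|)N_k^\top(\theta-\theta_k).$$

For small $\varrho$, the terms in each sum have disjoint supports. For small $\epsilon$, we then have $\|D\Psi-I\|\le(1+\epsilon)\max_k\|M_k\|\le\delta_M$, and likewise $\|D\Phi-I\|\le\delta_N$. By the chain rule, $F(\theta)=\Psi(J\Phi(\theta)-t)$ has the required properties. □

### B.2 Adding gradient noise

**Lemma 3 (Dissipation under noise).** *Let $K\ge1$, and let $V$ be a quadratic form with $|X|^2/K\le V(X)\le K|X|^2$. Let $X_k,D_k$ be determined before $\omega_k$ is drawn, with $|y_k|\le K|X_k|$ and $D_k\ge\sqrt\sigma|X_k|$. Suppose that $X_{k+1}=\tilde X_k+B\omega_k+r_k$ for a fixed matrix $B$, and that for every outcome*

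$$V(\tilde X_k)\le V(X_k)-D_k^2/K,\quad|\tilde X_k-X_k|\le KD_k,\quad\|B\|\le K,\quad|r_k|\le K\sqrt\sigma|\omega_k|.$$

*If $\nu^2\le c_K\sigma$, then $\mathbb EV(X_k)\le(1-c_K\sigma)^kV(X_0)+C_K\tau^2/\sigma$. The vector $\tilde X_k$ may depend on $\omega_k$.*

*Proof.* Write $V(\cdot,\cdot)$ for the associated bilinear form. Expanding gives

$$\begin{aligned}V(X_{k+1})&\le V(\tilde X_k)+2V(X_k,B\omega_k)+C_K\big(D_k|\omega_k|+|\omega_k|^2\big)\\&\le V(X_k)-\frac{D_k^2}{2K}+2V(X_k,B\omega_k)+C_K|\omega_k|^2.\end{aligned}$$

The bilinear term has conditional mean zero. The last term has conditional mean at most $D_k^2/(4K)+C_K\tau^2$ when $c_K$ is small. Since $D_k^2\ge\sigma V(X_k)/K$, iteration proves the claim. □

### B.3 The corrected residual

Let $\delta_M=\delta_N=\delta$ and fix $\alpha\in(0,1)$. In both parameter space and output space, let $Q$ be the orthogonal projection onto the singular directions of $J$ with singular value at most $\alpha^2$, including $\ker J$. Thus $JQ=QJ$ and $\|JQ\|\le\alpha^2$. The following construction is a reduction of Lyapunov–Schmidt type.

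**Lemma 4 (Corrected residual).** *If $\delta$ is small enough in terms of $\alpha$, every admissible model has a $C^1$ map $w:\mathbb R^d\to\mathbb R^n$ with two properties.*

*(a) $|F(\theta)-w(\theta)|\le3\delta\alpha^{-4}|J^\top w(\theta)|$ for all $\theta$.*

*(b) If $A$ is the average of $Dw$ over a segment and $u\in\mathbb R^d$, then $Au=J(u+a)+b$, where*

$$|a|\le2\delta|u|,\qquad|b|\le2\delta|JQu|+2\alpha^2\delta^2|u|.$$

Compared with (3), the second-order term has gained the factor $\alpha^2$.

*Proof.* Put $R=J^+(I-Q)$. Then $RJ=I-Q$, $\|R\|\le\alpha^{-2}$ and $|Rw|\le\alpha^{-4}|J^\top w|$. Define $w(\theta)$ by

$$w=JRw+F(\theta-Rw).\tag{5}$$

The derivative of the right side in $w$ is $-\Delta R$, where $\Delta=DF(\theta-Rw)-J$ has norm at most $3\delta$. For small $\delta$ the right side is a contraction. So $w(\theta)$ exists and is unique, and it is $C^1$ by the implicit function theorem. Part (a) follows from $F(\theta)-w=F(\theta)-F(\theta-Rw)-JRw$.

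Differentiating (5) gives

$$Dw-J=(I+\Delta R)^{-1}\Delta Q=\big(\Delta-\Delta R\Delta+O_\alpha(\delta^3)\big)Q.$$

Substitute $\Delta=MJ+JN^\top+MJN^\top$. Every second-order term of $\Delta R\Delta$ begins or ends with $J$, except $MJRJN^\top$. Since $J-JRJ=JQ$, we obtain

$$Dw-J=\Big[J\big(N^\top+O_\alpha(\delta^2)\big)+\big(M+O_\alpha(\delta^2)\big)J+MJQN^\top+O_\alpha(\delta^3)\Big]Q.$$

For small $\delta$, this proves (b) at each point. For fixed $u$, the allowed vectors $Ja+b$ form a compact convex set, so (b) also holds for averages. □

## C Deferred proofs

### Proof of Lemma 1

Put $a=\arcsin\delta_M$ and $b=\arcsin\delta_N$. Then $\Gamma=\sigma^{-1}\tan a\tan b$, so $\Gamma<1$ is equivalent to $\vartheta<\pi/2$.

We may assume $|y|=1$. Each $x$ in the row space of $J$ equals $J^\top y'$ for a unique $y'$, and $|x|\le|y'|\le|x|/\sigma$. On this space, consider the quadratic form

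$$\mathfrak q(x)=\langle y',y\rangle^2-\cos^2a\,|y'|^2.$$

It is at most $\sigma^{-2}\sin^2a\,|x|^2$ everywhere, and at most $-\cos^2a\,|x|^2$ on the hyperplane $\langle y',y\rangle=0$. By the Courant–Fischer theorem, its largest eigenvalue is at most $\sigma^{-2}\sin^2a$, and all others are at most $-\cos^2a$. Let $e$ be a unit eigenvector for the largest one.

If $|y'-y|\le\sin a$, then $x\ne0$ and $\mathfrak q(x)\ge0$. Hence

$$|x-\langle x,e\rangle e|\le\sigma^{-1}\tan a\,|\langle x,e\rangle|.$$

These vectors $x$ form a convex set on which $\langle x,e\rangle\ne0$, so we may orient $e$ to make this product positive. In particular, $J^\top(I+M)^\top y$ makes an angle of at most $\arctan(\sigma^{-1}\tan a)$ with $e$. Multiplication by $I+N$ turns a vector by at most $b$. Finally, $|A^\top y|\ge(1-\delta_M)(1-\delta_N)\sigma$ for $A\in\mathcal J$. □

### Proof of Theorem 1

Let $\theta$ be the current point and $y=F(\theta)\ne0$. Put

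$$r=\sigma_*|y|/32,\qquad g_0=\sigma_*|y|/2,\qquad G=5|y|.$$

These numbers can be computed from the loss. Matrices in $\mathcal J$ have norm at most 4, so every gradient within distance $r$ of $\theta$ differs from some $A^\top y$, $A\in\mathcal J$, by at most $16r$. By Lemma 1, every convex combination $h$ of such gradients satisfies $g_0\le|h|\le G$.

Start with $h=\nabla\mathcal L(\theta)$, and test whether

$$\mathcal L(\theta-rh/|h|)\le\mathcal L(\theta)-r|h|/2.$$

If so, move to the tested point. The loss falls by at least $rg_0/2=\sigma_*^2\mathcal L(\theta)/64$.

Otherwise, query the gradient $g$ at a uniform point of the tested segment. The fundamental theorem of calculus gives $\mathbb E\langle g,h\rangle<|h|^2/2$. Replace $h$ by $h'=h+\mu(g-h)$, with $\mu=g_0^2/(8G^2)$, and test again. We have

$$\mathbb E|h'|^2\le(1-\mu)|h|^2+4\mu^2G^2\le|h|^2-\mu g_0^2/2.$$

The expected number of failed tests before a move is therefore at most $2G^2/(\mu g_0^2)=C\sigma_*^{-4}$. At most $C\sigma_*^{-2}\log(2/\varepsilon)$ moves are needed, and Markov's inequality finishes the proof. □

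### Proof of Theorem 2

We fix $\lambda\ge2$ at the end, and set $\alpha=\lambda^{-4}$. Throughout, $\sigma$ is small in terms of $\lambda$, and hence so is $\delta\le\sqrt\sigma$. The constants $C$ do not depend on $\lambda$.

**Step 1: the dynamics.** Fix an iteration. Let $y=F(\theta)$, take $w=w(\theta)$ from Lemma 4, and put

$$X=(w,v),\qquad p=J^\top w,\qquad D^2=\sigma|X|^2+|p|^2+|Jv|^2.$$

We use $\delta|X|\le\sqrt\sigma|X|\le D$ repeatedly.

Write the exact gradient $(I+N)J^\top(I+M)^\top y$ as $g=h+s$, where

$$m=(I+M)^\top y-w,\qquad h=p+J^\top m,\qquad s=Nh.$$

Lemma 4(a) gives $|w|/2\le|y|\le2|w|$, and

$$|m|\le\delta|w|+\alpha D\le2D,\qquad|h|\le3D,\qquad|s|\le\delta|h|.$$

Let $A$ be the average of $Dw$ along the step actually taken. Define

$$\dot w=A(\alpha v-g),\qquad\dot v=-\alpha(\lambda\sigma v+h+s),\qquad\tilde X=X+\eta\dot X.$$

The next state is $\tilde X-\eta(J\omega,\alpha\omega)-\eta((A-J)\omega,0)$, and $\|A-J\|\le C\delta$. Apply Lemma 4(b) with $u=\alpha v-g$, and absorb $-s$ into $a$. Since $|JQg|\le C\alpha^2D$, this gives

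$$\dot w=J(\alpha v-h+a)+b,\qquad|a|\le2\alpha\delta|v|+\alpha^2D,\qquad|b|\le2\alpha\delta|JQv|+C\alpha^2\delta D.\tag{6}$$

In particular, $|a|\le C\alpha D$, $|b|\le C\alpha\delta D$ and $|\dot X|\le CD$. For a quadratic form $U$, let $\dot U$ denote its derivative at $X$ in the direction $\dot X$.

**Step 2: the energy.** For $\mathcal E=\frac12|X|^2$ we have

$$\dot{\mathcal E}=-\langle p,h\rangle-\alpha\lambda\sigma|v|^2+\big[\langle p,a\rangle+\langle w,b\rangle-\alpha\langle m,Jv\rangle-\alpha\langle v,s\rangle\big].$$

The bracket is at most $C\alpha D^2$. Also $-2\langle p,h\rangle=|J^\top m|^2-|p|^2-|h|^2$. Hence

$$\dot{\mathcal E}\le\tfrac12\delta^2|w|^2-\tfrac12|p|^2-\tfrac12|h|^2+C\alpha D^2.\tag{7}$$

**Step 3: damping of the momentum.** Put $\hat w=w-Jv/\alpha$. Its derivative is $J(\alpha v+a')+b$, where $a'=a+\lambda\sigma v+s$ satisfies $|a'|\le2\alpha\delta|v|+3\alpha^2D$.

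For $P\in\{I,Q\}$, let $U_P=\frac12|P\hat w|^2+\frac12|Pv|^2$. The terms $\pm\alpha\langle Pp,v\rangle$ cancel in its derivative, leaving

$$\begin{aligned}\dot U_P={}&-|JPv|^2-\alpha\lambda\sigma|Pv|^2-\alpha^{-1}\langle JPv,JPa'\rangle\\&+\big[\langle Pp,a'\rangle+\langle P\hat w,b\rangle-\alpha\langle JPv,m\rangle-\alpha\langle Pv,s\rangle\big].\end{aligned}$$

Since $|\hat w|\le|w|+D/\alpha$ and $\delta\le\alpha$, the bracket is again at most $C\alpha D^2$. For $P=I$, the third term is at most

$$2\delta|v||Jv|+3\alpha D^2\le\tfrac12|Jv|^2+2\delta^2|v|^2+3\alpha D^2.$$

For $P=Q$, it is at most $C\alpha D^2$, because $\|JQ\|\le\alpha^2$. Therefore

$$\dot U_I\le-\tfrac12|Jv|^2+2\delta^2|v|^2+C\alpha D^2,\qquad\dot U_Q\le-|JQv|^2-\alpha\lambda\sigma|Qv|^2+C\alpha D^2.\tag{8}$$

**Step 4: progress in the weak directions.** Put $e=\lambda\sigma J^+Qw$, so that $|e|\le\lambda|w|$, and let $W=\langle v,e\rangle+\frac12|e|^2$. The orthogonal projection $\Pi=J^+JQ$ satisfies $\Pi e=e$ and $|\Pi v|\le|Qv|$. By (6),

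$$\dot e=\alpha\lambda\sigma\Pi v+\rho,\qquad|\rho|\le C\lambda\sigma D+\lambda|b|.$$

Using $\langle h,e\rangle=\lambda\sigma\langle w+m,Qw\rangle$, we find

$$\dot W=\alpha\lambda\sigma\big(|\Pi v|^2-|Qw|^2-\langle m,Qw\rangle\big)-\alpha\langle s,e\rangle+\langle v+e,\rho\rangle.$$

The term containing $m$ is at most $2\alpha\lambda\sqrt\sigma D^2\le\alpha D^2$. The term containing $s$ is at most $\alpha\lambda\delta|w||h|$. Since $\alpha\lambda^4=1$, the last term is at most

$$2\lambda|X||\rho|\le C\lambda^2\sqrt\sigma D^2+4\alpha\lambda^2D|JQv|+C\alpha^2\lambda^2D^2\le2|JQv|^2+C\alpha D^2.$$

Let $Y=W+2U_Q$. It is nonnegative, because $W\ge-\frac12|Qv|^2$. By (8),

$$\dot Y\le-\alpha\lambda\sigma\big(|Qw|^2+|Qv|^2\big)+\alpha\lambda\delta|w||h|+C\alpha D^2.$$

Moreover, $|X|^2-|Qw|^2-|Qv|^2\le\alpha^{-4}D^2$, and $\lambda\sigma\alpha^{-4}\le1$ for small $\sigma$. Thus

$$\dot Y\le\alpha\lambda\big(-\sigma|X|^2+\delta|w||h|\big)+C\alpha D^2.\tag{9}$$

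**Step 5: the Lyapunov function.** Let

$$V=\frac Y{\alpha\lambda}+\mathcal E+\frac12U_I.$$

Then $\frac12|X|^2\le V\le C_\lambda|X|^2$. Combine (7), (8) and (9), and use $\delta|w||h|-\frac12|h|^2\le\frac12\delta^2|w|^2$. Since $\delta^2\le q\sigma$, we get

$$\dot V\le-(\sigma-\delta^2)|X|^2-\tfrac12|p|^2-\tfrac14|Jv|^2+\frac C\lambda D^2\le-\Big(\frac{1-q}4-\frac C\lambda\Big)D^2.$$

Choose $\lambda$ so large that $\dot V\le-(1-q)D^2/8$. Next, $V(\tilde X)=V(X)+\eta\dot V+\eta^2V(\dot X)$ and $V(\dot X)\le C_\lambda D^2$. A small $\eta$, depending only on $q$, therefore gives

$$V(\tilde X)\le V(X)-\eta(1-q)D^2/16.$$

Lemma 3 now applies with $K$ depending only on $q$, and yields (4). □

### Proof of Theorem 3(a)

Choose positive angles $a<\arcsin\delta_M$ and $b<\arcsin\delta_N$, and $\gamma\in(0,\frac14)$, such that

$$\sigma\le(1-3\gamma)\tan a\tan b,\qquad(1+\gamma)^2\varepsilon<1.\tag{10}$$

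Write $\mu=\sin a\cos a\le\frac12$. Take $n=d$ and $J=\operatorname{diag}(1,\sigma,\dots,\sigma)$, and let $z$ denote the first coordinate of $\theta$. The dimension will be chosen last.

**Step 1: a valley whose floor is hard to find.** We define random nested closed intervals $I_j$, with half-lengths $\ell_j$. Let $I_0$ be centered at 0, with $\ell_0=\gamma\mu/2$. Given $I_{j-1}$, divide its central part of half-length $\gamma\ell_{j-1}$ into $10T$ equal cells. Choose one cell uniformly, and let $I_j$ be its middle third. We write $tI_j$ for the dilation of $I_j$ by the factor $t$ about its center.

Define a continuous function as follows:

- Outside $I_0$, it equals $\min(|z|,2)$.
- On each component of $I_{j-1}\setminus I_j$, for $1\le j\le T$, it is affine and falls by $(1-\gamma)\ell_{j-1}$ towards $I_j$.
- On $I_T$, it is constant.

The two components have lengths between $(1-\gamma)\ell_{j-1}$ and $(1+\gamma)\ell_{j-1}$. The absolute slopes on them therefore lie in $[1-2\gamma,1]$. By induction, the value at the ends of $I_j$ is at least $\ell_j$.

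Convolve this function with a smooth probability density supported in $[-\ell_T/2,\ell_T/2]$. The result $\varphi$ satisfies

$$0\le\varphi\le2,\qquad\varphi(0)\le\gamma,\qquad|\varphi'|\le1,$$
$$z\varphi'(z)\ge0\ \text{ for }|z|\ge\gamma\mu,\qquad|\varphi'|\ge1-2\gamma\ \text{ on }[-1,1]\setminus\tfrac32I_T.\tag{11}$$

Outside $2I_j$, the function $\varphi$ is determined by $I_1,\dots,I_j$. Consider adaptive queries $z_1,\dots,z_T$ to $\varphi$ and its derivatives, and fix the algorithm's randomness. If $z_i\notin2I_i$ for all $i<j$, then this event and $z_j$ are determined by $I_1,\dots,I_{j-1}$. The $10T$ candidates for $2I_j$ are disjoint, so $z_j\in2I_j$ has conditional probability at most $1/(10T)$. The intervals $2I_j$ are nested. Hence all $T$ queries miss $2I_T$ with probability at least $9/10$.

**Step 2: the output perturbation.** Fix a unit vector $\xi\perp e_1$, and put $p=\langle\theta,\xi\rangle$. Let $R=4+4/\sin b$. Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to 1 on $[0,R]$ and to 0 on some interval $[R',\infty)$, with $\sin a+3\sup|\chi'|\le\delta_M$. Define

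$$G(x)=\chi(|x|)\big(1+\mu\varphi(x_1)+\sin^2a\,\sin\langle x,\xi\rangle\big),\qquad\Psi(x)=x-G(x)\xi.$$

The second factor of $G$ lies in $[0,3]$, and its gradient has norm at most $\sin a$. So $\|D\Psi-I\|=|\nabla G|\le\delta_M$. Put

$$\mathcal L_1(\theta)=\tfrac12|\Psi(J\theta)|^2,\qquad\mathcal L_0(\theta)=\tfrac12|J\theta|^2+\tfrac12\chi(|J\theta|)^2\big(1+\mu\varphi(z)\big)^2.$$

The function $\mathcal L_0$ does not depend on $\xi$. It is at least $\frac12$ everywhere, and $\mathcal L_0(0)\le\frac12(1+\gamma)^2$. The two functions agree where $|J\theta|\ge R'$, and on the hyperplane $\mathcal H=\{p=0\}$. On $\mathcal H$ we also have $\partial_p\mathcal L_0=0$. Moreover, $\nabla\mathcal L_1\ne0$ there, because $\mathcal L_1>0$ and $D\Psi$ is invertible.

We claim that

$$|\partial_p\mathcal L_1|\le\sin b\,|\nabla\mathcal L_1|\qquad\text{on }\mathcal H\cap\{z\notin\tfrac32I_T\}.\tag{12}$$

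On $\mathcal H$, with $x=J\theta$, we have $0\le G\le2$ and $\nabla\mathcal L_1=J(x-G\xi+G\nabla G)$. If $|x|\ge R$, then $|\partial_p\mathcal L_1|\le4\sigma$ and $|\nabla\mathcal L_1|\ge\sigma(R-4)$, which gives (12). If $|x|<R$, then $G\ge1$ and

$$\partial_p\mathcal L_1=-\sigma G\cos^2a,\qquad\partial_z\mathcal L_1=z+\mu G\varphi'(z).$$

By (11), $|\partial_z\mathcal L_1|\ge(1-3\gamma)\mu G$; for $|z|\ge1$ this uses $\mu G\le1$. Then (10) gives $|\partial_p\mathcal L_1|\le\tan b\,|\partial_z\mathcal L_1|$, which implies (12).

**Step 3: the parameter perturbation.** We now reparameterize so that $\mathcal L_1$ becomes $\mathcal L_0$ near $\mathcal H$. Let $\hat n(\theta)$ be the unit vector in the direction of $\nabla\mathcal L_1(\theta-p\xi)$. Consider the scalar equation

$$\mathcal L_1\big(\theta+s\,\hat n(\theta)\big)=\mathcal L_0(\theta).\tag{13}$$

Write $\theta=ze_1+p\xi+u$, with $u\perp e_1,\xi$. Both losses are smooth functions of $(z,p,|u|^2)$. The vector $\hat n$ is a combination of $e_1,\xi,u$ whose coefficients are smooth functions of $(z,|u|^2)$. So (13) is a smooth equation in the four variables $(z,p,|u|^2,s)$, and this equation depends on neither $d$ nor $\xi$.

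At $p=0$ it has the solution $s=0$, where its derivative in $s$ is $|\nabla\mathcal L_1|>0$. Apply the implicit function theorem over the compact set $z^2+\sigma^2|u|^2\le(R'+1)^2$. It gives a unique small solution $s$, smooth for $|p|<\varrho$, for some $\varrho>0$. By uniqueness, $s=0$ where $|J\theta|\ge R'$. Thus $s$ extends by zero to the whole slab $|p|<\varrho$.

On $\mathcal H$ we have $s=0$, and differentiating (13) gives $\nabla s=-(\partial_p\mathcal L_1/|\nabla\mathcal L_1|)\,\xi$. Decrease $\varrho$ if necessary. By smoothness in the reduced variables and by (12),

$$|s|\le C'|p|\ \text{ on the slab},\qquad|\nabla s|\le\sin b+C'|p|\ \text{ when also }z\notin\tfrac32I_T.$$

In addition, $\|D\hat n\|\le C'$ on the support of $s$. The numbers $\varrho$ and $C'$ do not depend on $d$ or $\xi$. There are finitely many possible functions $\varphi$, so we may take them to be independent of $\varphi$ too.

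Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $\frac32I_T$ and equals 1 outside $2I_T$. With a logarithmic cutoff $\psi$ supported in $(-\varrho,\varrho)$, define

$$\Phi(\theta)=\theta+\psi(p)\zeta(z)s(\theta)\hat n(\theta).$$

After enlarging $C'$, the product rule gives

$$\|D\Phi-I\|\le\sin b+C'|p|\psi(p)+C'|p\psi'(p)|.$$

Choose $\psi$ so that this is at most $\delta_N$. It equals 1 on some interval $[-\varrho',\varrho']$, where $\varrho'>0$ is independent of $d,\xi,\varphi$.

The model $F=\Psi\circ J\circ\Phi$ is smooth and admissible. Its loss satisfies $\mathcal L(0)=\mathcal L_0(0)$. By (13), it equals $\mathcal L_0$ on the open set

$$\mathcal O=\{|J\theta|>R'\}\ \cup\ \{|p|<\varrho',\ z\notin2I_T\}.$$

**Step 4: the algorithm stays in $\mathcal O$.** Draw $\xi$ uniformly from the unit sphere of $e_1^\perp$, independently of $\varphi$. Run the algorithm on $\mathcal L_0$. Its queries are then independent of $\xi$. By Step 1, their first coordinates all miss $2I_T$ with probability at least $9/10$.

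For a query with $|J\theta|\le R'$, Chebyshev's inequality gives

$$\Pr\big(|\langle\theta,\xi\rangle|\ge\varrho'\big)\le\frac{R'^2}{\sigma^2\varrho'^2(d-1)}.$$

Choose $d$ so large that this is at most $1/(10T)$. With probability at least $4/5$, all $T$ queries lie in $\mathcal O$. On this event, the runs on $\mathcal L$ and $\mathcal L_0$ coincide, and every queried loss is at least $\frac12>\varepsilon\mathcal L(0)$. □

### Proof of Theorem 3(b)

After orthogonal changes of coordinates, $J$ is diagonal and positive, with $Je_1=e_1$. Let $\mathcal W$ be the span of the $m$ small singular directions. Choose $a<\arcsin\delta_M$ and $b<\arcsin\delta_N$ so that these singular values are at most $\tan a\tan b$.

Answer a query $\theta$ with the value $\frac12(|J\theta|^2+1)$ and the gradient

$$g=J^2\theta\pm\sin a\cos a\,e_1.$$

The sign is that of $\langle\theta,e_1\rangle$, and is positive at zero. Thus $|g|\ge\sin a\cos a$.

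Since $2T<m$, after $T$ queries there is a unit vector $\xi\in\mathcal W$ orthogonal to every $J\theta_k$ and every $J^3\theta_k$. Add $0$ to the list of queries and remove repetitions. Put

$$y_k=J\theta_k-\xi,\qquad m_k=\sin a\,(\pm\cos a\,e_1+\sin a\,\xi).$$

Then $|y_k|^2=|J\theta_k|^2+1$ and $|m_k|=\sin a<\delta_M|y_k|$. Also,

$$h_k=J(y_k+m_k)=g_k-\cos^2a\,J\xi.$$

The two terms on the right are orthogonal, and the second has norm at most $\sin a\cos a\tan b\le|g_k|\tan b$. Therefore $|g_k-h_k|\le\sin b\,|h_k|<\delta_N|h_k|$.

Lemma 2 gives an admissible model consistent with all the answers. Each queried loss is at least $\frac12=\mathcal L(0)$. □

### Proof of Theorem 4

The first statement follows from Theorems 1 and 3(a). For the second, $\Gamma\le q$ implies $\delta^2\sqrt\kappa\le q$. If $\kappa\ge\kappa_q$, apply Theorem 2 with $v_0=0$ and no noise. The remaining pairs $(\kappa,\delta)$ lie in the compact set $\{1\le\kappa\le\kappa_q,\ \Gamma\le q\}$. On this set $\sigma_*$ is continuous and positive, so Theorem 1 gives the bound. □

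### Proof of Theorem 5

Replace $F$ by $F/\sqrt2$ and rename $\sigma/\sqrt2$ as $\sigma$. Now $\eta=1$, $\beta=(1-\sigma)/(1+\sigma)$, and the singular values lie in $[\sigma,1/\sqrt2]$. The ratio $q=\delta^2/\sigma$ is as small as we wish.

Let $X=(y,v)$. In singular coordinates, let $S$ multiply each pair of coordinates of $X$ by its singular value, with $S=0$ on $\ker J$. Thus $|SX|^2=|J^\top y|^2+|Jv|^2$. Put

$$D^2=\sigma|X|^2+|SX|^2,\qquad V(X)=|y-\beta Jv|^2+|\sigma J^+y+\beta v|^2.$$

**The linear model.** Let $\mathcal A$ be the noiseless update for the constant Jacobian $J$. Both $\mathcal A$ and the matrix of $V$ commute with $S$. In a direction with singular value $t$, write $f=\sigma y/t$ and $u=\beta v$. Substitution gives

$$V(X)=(y-tu)^2+(f+u)^2,\qquad V(\mathcal AX)=(1-t^2)^2y^2+\big(f+(1-\sigma)u-ty\big)^2.$$

The map $(y,u)\mapsto(y-tu,f+u)$ has entries of size at most 1 and determinant $1+\sigma$. Hence $c|X|^2\le V(X)\le C|X|^2$. Expanding the squares,

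$$(1-\sigma)V(X)-V(\mathcal AX)=t^2(1-t^2)y^2+\sigma(y^2-f^2)+(1-\sigma)(t^2+\sigma)u^2.$$

Here $|f|\le|y|$ and $t^2\le\frac12$. On $\ker J$, the update multiplies $V$ by $\beta^2\le1-\sigma$. Summing over directions gives $V(\mathcal AX)\le V(X)-cD^2$. The update formulas also give $|\mathcal AX-X|\le CD$.

**The nonlinear model.** Let $J+\Delta_1$ be the current Jacobian, and $J+\Delta_2$ its average along the step. Put $g=(J+\Delta_1)^\top y$ and $z=\beta^2v-(1+\beta)g$. The next state is

$$\tilde X-\big((1+\beta)J\omega,\ \omega\big)-\big((1+\beta)\Delta_2\omega,\ 0\big),$$

where

$$\tilde X=\mathcal AX+\big(\Delta_2z-(1+\beta)J\Delta_1^\top y,\ -\Delta_1^\top y\big).$$

Expand both perturbations by (3), and collect the terms that begin with $J$ or $J^\top$. This gives $\tilde X=\mathcal AX+Sa+b$, with $|a|\le C\delta|X|$ and

$$b=\big(M_2Jz+E_2z,\ -N_1J^\top y-E_1^\top y\big).$$

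Since $|z|\le C|X|$, $|Jz|\le CD$ and $\delta|X|\le\sqrt q\,D$, we have $|a|\le C\sqrt q\,D$ and $|b|\le C\delta D$. In the cross term containing $Sa$, move $S$ onto $X$. Then

$$V(\tilde X)\le V(\mathcal AX)+C\big(|SX||a|+|X||b|+|a|^2+|b|^2\big)\le V(X)-(c-C\sqrt q)D^2.$$

For small $q$, Lemma 3 applies with an absolute constant $K$. □

### Proof of Theorem 6

Put $q=\delta_M\delta_N/\sigma$. There are three cases.

**Case 1: $\eta\ge2(1+\beta)$.** For the linear model, the characteristic polynomial in the strongest direction is $x^2-(1+\beta-\eta)x+\beta$. It is nonpositive at $x=-1$, so it has a root of modulus at least 1.

**Case 2: $\eta<2(1+\beta)$ and $(1-\beta)\sqrt{2/\eta}\ge q$.** Let $x_1,x_2$ be the characteristic roots of the linear model in the weakest direction. The numbers $1-x_1$ and $1-x_2$ have product $\eta\sigma^2$ and sum at least $1-\beta$. One of them therefore has modulus at most

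$$\frac{2\eta\sigma^2}{1-\beta}\le\frac{2\sqrt{2\eta}\,\sigma^2}q\le\frac{6\sigma^2}q.$$

The corresponding root has modulus at least $1-6\sigma^2/q$, as required.

**Case 3: $\eta<2(1+\beta)$ and $(1-\beta)\sqrt{2/\eta}<q$.** We construct a cycle. For an angle $\phi$, let

$$\Lambda=(1+\beta-e^{i\phi}-\beta e^{-i\phi})/\eta.$$

Choose $\phi\in(0,\pi)$ with $(1+\beta)(1-\cos\phi)=\eta$. Then $\operatorname{Re}\Lambda=1$ and $\sin^2\phi\le2\eta$, so

$$|\Lambda-1|=(1-\beta)\sin\phi/\eta<q\le q|\Lambda|.$$

Perturb $\phi$ to a rational multiple of $2\pi$ while keeping $|\Lambda-1|<q|\Lambda|$. There is then an $r>0$ with $r|\Lambda-1|<\delta_M$ and $\sigma<\delta_Nr|\Lambda|$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, let $z_k=re^{ik\phi}$, and put

$$\theta_k=(z_k,1/\sigma),\qquad y_k=(z_k,1),\qquad m_k=((\Lambda-1)z_k,0),\qquad g_k=(\Lambda z_k,0).$$

Here $h_k=J(y_k+m_k)=(\Lambda z_k,\sigma)$, so the hypotheses of Lemma 2 hold on one period, with $t=0$. The definition of $\Lambda$ gives

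$$\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta g_k.$$

On the model given by Lemma 2, HB therefore cycles forever with $|y_k|\ge1$. □
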